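\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Per}{\operatorname{Per}}

\title{Context tree selection and the asymptotic price of replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A context tree is selected for each of two corpora, and the two trees differ. \emph{Is this evidence that the sources differ?} It is only if two independent samples of one source would rarely produce different trees. We determine the cost of this requirement. Consider ergodic chains of order at most $d$ on a fixed finite alphabet $A$, with nonzero transition probabilities bounded below and at most $k$ informative branchings, where $d\le k\le |A|^{d-1}$. A selector, run on two independent samples with a common random seed, must return the same tree with probability at least $1-\rho$. With the same probability it must make no false branching, and find every branching whose population log-likelihood gain is at least $\lambda$. Letting the sample size diverge first, we prove that the smallest possible $\lambda$ is $(\pi+o(1))k/\rho^2$ as $k\to\infty$ and $\rho\to0$, at any relative speed. This value is attained by an explicit criterion whose only inputs are $\rho$ and $d$. In contrast, every rule that chooses among the champion trees of the sample needs $\lambda$ of order at least $k^2/\rho^2$. This covers the smallest maximizer criterion and the BIC with any data-driven or random constant. The sharp lower bound rests on the Gaussian multi-bubble theorem, and the same constant $\pi$ governs replicable variable selection in the Gaussian sequence model.
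\end{abstract}

\section{Introduction}\label{intro}

This article contains three results about selecting a context tree in a way that a second sample would confirm. The first identifies, with its asymptotically exact constant, how strong a branching must be for such a selection to find it. The second is a criterion that attains this limit and has no penalty constant to tune. The third shows that no way of choosing the constant in a penalized likelihood comes close to the limit.

The problem comes from \citet{GGGGL}. They encoded Brazilian and European Portuguese texts by their rhythmic features, selected one context tree for each dialect, and read the difference between the trees as a difference between the dialects. This is an attractive method, since each corpus is analyzed on its own and the answer can be interpreted by a linguist. It is also, implicitly, a two-sample test. Its level is the probability that two samples of the \emph{same} source receive different trees.

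Context tree models were introduced by \citet{Ris} and studied as variable length Markov chains (VLMC) by \citet{BW}. \citet{CT} proved the consistency of the Bayesian information criterion (BIC), and \citet{GL} gave finite-sample bounds on under- and overestimation. The choice of the tuning constant was addressed by \citet{Buh}, by \citet{GLer}, and by the smallest maximizer criterion (SMC) of \citet{GGGGL}. The SMC computes the \emph{champion trees}, obtained by letting the BIC constant vary, and keeps the one at which the likelihood levels off. None of these results controls the level of the comparison uniformly over the sources.

The property that does so was named \emph{reproducibility} by \citet{ILPS}, and is now called \emph{replicability}. A procedure is $\rho$-replicable if two runs on independent samples, sharing their random seed, give the same output with probability at least $1-\rho$. We ask which branchings a $\rho$-replicable selector can be guaranteed to find without introducing false ones.

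Informally, the answer is as follows. Suppose that the source has bounded memory and at most $k$ informative branchings. To find those which improve the log-likelihood by a small amount $\delta$ per symbol, a sample of size
\[
n\approx\frac{\pi k}{\delta\rho^2}
\]
is necessary and sufficient when $k$ is large and $\rho$ is small. A selector confined to the champion trees needs at least a constant times $k$ as much data. The precise statements, in which $\delta\to0$ first, are Theorems \ref{main} and \ref{champ}.

The lower bound is the main difficulty. Once the seed is fixed, a replicable selector cuts the space of sources into cells, one for each output, and two runs disagree near the walls. This link with surface area is due to \citet{HIKLY}. Applying an isoperimetric inequality to each cell separately gives the right order, but only the constant $\pi/2$. The missing factor expresses the fact that the cells have to fit together. We recover it by looking at the partition through Gaussian windows that are small but meet many cells, and applying in each window the multi-bubble theorem of \citet{MN}.

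Section \ref{seccomp} explains the difficulty on the linguistic example. Section \ref{secmain} gives the definitions and the main theorems, and Section \ref{secalgo} describes the optimal criterion. Section \ref{secfinal} discusses related work and the limits of the results. The proofs are in Appendix \ref{app1}, except for the geometric inequality, which is proved in Appendix \ref{app2}.

\section{Comparing two selected trees}\label{seccomp}

In the case study of \citet{GGGGL}, the first five nontrivial champion trees are the same for the two dialects. The selected trees differ only in later branchings, and these are close calls. For Brazilian Portuguese, the last accepted branching appears when the BIC constant falls to $0.357$, and the first rejected one at $0.354$. For European Portuguese the two values are $0.34$ and $0.325$. One would like to know whether another corpus of the same dialect would have given the same tree.

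Consistency does not answer this. It says that for a fixed source the close calls eventually disappear. At every sample size, however, there are sources for which they have not.

Consider a single candidate branching, with log-likelihood gain $G$. The statistic $\sqrt{2G}$ has fluctuations of order one. If it is compared with a fixed threshold, there is a source for which it exceeds the threshold half of the time, and then two samples disagree half of the time. The remedy is to draw the threshold at random from an interval of length $h$, and to use the same draw for both samples. The probability of disagreement is then of order $1/h$ at most, for every source. In exchange, only gains of order $h^2$ are sure to be detected.

With $k$ doubtful branchings, a union bound gives a probability of disagreement of order $k/h$. This suggests that gains of order $k^2/\rho^2$ are needed. We shall see that this is so for every rule that ranks the branchings by their gains. A better rule decides on all the doubtful branchings jointly, and sometimes keeps a weaker branching while dropping a stronger one.

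\section{VLMC selection at a prescribed level of replicability}\label{secmain}

Fix a finite alphabet $A$ with $|A|\ge2$ and a number $\alpha\in(0,1/|A|)$. Let $d\ge1$. A \emph{node} is a string of length less than $d$, possibly empty. We write $w\preceq u$ if $w$ is a suffix of $u$.

\begin{defin}
A \emph{tree} is a set $\tau$ of nodes that contains every suffix of each of its elements. We say that $\tau$ \emph{splits} these nodes. Its \emph{contexts} are the strings $bw\notin\tau$ with $b\in A$ and $w\in\tau$; the only context of the empty tree is the empty string. For a set $S$ of nodes, $\langle S\rangle$ is the smallest tree containing $S$.
\end{defin}

Let $\M$ be the set of stationary ergodic Markov chains on $A$, of order at most $d$, whose transition probabilities given the last $d$ symbols are either $0$ or at least $\alpha$. Forbidden transitions, which occur in encoded texts, are thus allowed. For $\mu\in\M$, write $\mu(w)$ for the probability of the string $w$ and $p(a|w)=\mu(wa)/\mu(w)$. The \emph{gain} of a node $w$ is
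\[
g(w)=\sum_{a,b\in A}\mu(bwa)\log\frac{p(a|bw)}{p(a|w)}\ \ge 0,
\]
where terms of probability zero are omitted. The node is \emph{active} if $g(w)>0$. The context tree of the source, and its part visible at scale $\delta>0$, are
\[
\tau^*=\langle\{w: g(w)>0\}\rangle,\qquad \tau^{\delta}=\langle\{w:g(w)\ge\delta\}\rangle .
\]
Let $\M_k$ be the set of sources in $\M$ with at most $k$ active nodes. It contains all those whose context tree splits at most $k$ nodes.

Given a sample $X_1^n$, let $N(v)$ be the number of times $t\in\{d+1,\dots,n\}$ at which the string $v$ ends. Put $\hat p(a|w)=N(wa)/\sum_{a'}N(wa')$ and
\[
G(w)=\sum_{a,b\in A}N(bwa)\log\frac{\hat p(a|bw)}{\hat p(a|w)},\qquad R_w=\sqrt{2G(w)} .
\]
The maximized log-likelihood of $\tau$ exceeds that of the empty tree by $\sum_{w\in\tau}G(w)$.

\begin{defin}
A \emph{champion tree} is a tree that maximizes the likelihood among the trees with the same number of contexts.
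\end{defin}

A maximizer of the likelihood penalized by any function of the number of contexts is a champion tree. In particular the BIC and the SMC, with the usual count of $|A|-1$ parameters per context, return champion trees.

A \emph{selector} is a sequence of measurable tree-valued maps $\hat\tau_n(X_1^n,\omega)$, where the \emph{seed} $\omega$ is a random element independent of the data. A selector may also use private randomization, such as bootstrap resampling, drawn afresh at each run.

\begin{defin}\label{deflevel}
A selector has \emph{level} $\rho$ and \emph{resolution} $\lambda>0$ on $\M_k$ if, for all sufficiently large $n$, every $\mu\in\M_k$ satisfies
\begin{align}
\PP\bigl(\hat\tau_n(X_1^n,\omega)\ne\hat\tau_n(Y_1^n,\omega)\bigr)&\le\rho,\label{rep}\\
\PP\bigl(\tau^{\lambda/n}\subseteq\hat\tau_n(X_1^n,\omega)\subseteq\tau^*\bigr)&\ge1-\rho,\label{acc}
\end{align}
where $X_1^n$ and $Y_1^n$ are independent samples of $\mu$. We denote by $\lambda^*(k,d,\rho)$ the infimum of the resolutions attainable at level $\rho$.
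\end{defin}

By (\ref{rep}), declaring two sources different when their selected trees differ is a test of level $\rho$. By (\ref{acc}), its power is at least $1-2\rho$ whenever a node of gain at least $\lambda/n$ in one source is not split in the context tree of the other. For a fixed source, $\tau^{\lambda/n}=\tau^*$ when $n$ is large, and (\ref{acc}) becomes exact recovery.

\begin{theorem}\label{main}
Let $k\to\infty$ and $\rho\to0$, at any relative speed, and let $d$ vary subject to $d\le k\le|A|^{d-1}$. Then
\[
\lambda^*(k,d,\rho)=(\pi+o(1))\,\frac{k}{\rho^2}.
\]
\end{theorem}

The condition $k\le|A|^{d-1}$ leaves room for $k$ active nodes at the deepest level. The condition $d\le k$ is used only in the upper bound.

The next theorem shows that a seed is indispensable, and that spending it on the penalty constant loses a factor of order $k$.

\begin{theorem}\label{champ}
Let $1\le k\le|A|^{d-1}$.
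\begin{enumerate}
\item[(1)] A selector that ignores the seed has no finite resolution on $\M_k$ at any level $\rho<1/2$.
\item[(2)] Let $k\ge9$ and $\rho\le1/16$. If a selector always returns a champion tree, and has level $\rho$ and resolution $\lambda$ on $\M_k$, then
\[
\lambda\ge c\,\frac{k^2}{\rho^2},
\]
where $c>0$ is an absolute constant. The choice of the champion may depend on the sample and on the seed in any way.
\end{enumerate}
\end{theorem}

The constant in Theorem \ref{main} is not peculiar to trees. Suppose one observes $Z\sim N(m,I_k)$ and selects a set $\hat S(Z,\omega)\subseteq\{1,\dots,k\}$. Say that $\hat S$ has level $\rho$ and resolution $\lambda$ if, for every $m\in\R^k$, each of the following has probability at least $1-\rho$: two independent observations with a common seed give the same set, and
\[
\{i:m_i^2/2\ge\lambda\}\subseteq\hat S\subseteq\{i:m_i\neq0\}.
\]

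\begin{theorem}\label{gauss}
In the Gaussian sequence model, the infimum of the resolutions attainable at level $\rho$ is $(\pi+o(1))k/\rho^2$ as $k\to\infty$ and $\rho\to0$, at any relative speed.
\end{theorem}

The three theorems are proved in Appendix \ref{app1}. We now describe the selector behind the upper bounds.

\section{Implementing the shared seed criterion}\label{secalgo}

The inputs are the level $\rho\in(0,1)$ and the depth bound $d$. Put
\[
\eta=d^{-1/3},\qquad
\kappa=\frac{\sqrt{2\pi}\,(1+\eta)^3}{\rho},\qquad
\beta=\frac{\kappa}{\eta}+|A|+\sqrt{2\log\frac{6|A|^d}{\eta\rho}},
\]
and write $[x]=\min\{1,\max\{0,x\}\}$. The seed consists of a uniform variable $U$ on $(0,1)$ and of standard exponential variables $\mathcal E_S$, one for each set $S$ of nodes, all independent.

\medskip
\noindent\textit{Shared seed criterion.}
\begin{enumerate}
\item[(1)] Set aside the obvious branchings: let $\tau_0=\langle\{w:G(w)\ge n^U\}\rangle$, and let $W$ be the set of nodes outside $\tau_0$.
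\item[(2)] Count the remaining active nodes and fix a scale:
\[
\hat k=\sum_{w\in W}\Bigl[\frac{R_w-\beta}{\beta}\Bigr]^2,\qquad
h=\kappa\Bigl(\sqrt{\hat k}+\frac1\eta\Bigr).
\]
\item[(3)] Assign an angle to each $w\in W$ and a probability to each $S\subseteq W$:
\[
\theta_w=\frac\pi2\Bigl[\frac{R_w-4\beta}{h}\Bigr],\qquad
Q_\theta(S)=\prod_{w\in S}\sin^2\theta_w\prod_{w\in W\setminus S}\cos^2\theta_w .
\]
\item[(4)] Let $S(\theta)$ be the set $S\subseteq W$ that maximizes $Q_\theta(S)/\mathcal E_S$. Return $\tau_0\cup\langle S(\theta)\rangle$.
\end{enumerate}

Given the data and $U$, the set $S(\theta)$ has law $Q_\theta$. A single run therefore looks like a sequence of independent coin tosses, one for each node. The role of step (4) is to couple two runs much more tightly than separate tosses would.

\begin{theorem}\label{ssc}
For every $\rho\in(0,1)$, $d\ge1$ and $k\ge1$, the shared seed criterion has level $\rho$ on $\M_k$ and resolution
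\[
\lambda_k=\frac12\Bigl(\kappa\sqrt k+\frac\kappa\eta+5\beta\Bigr)^2 .
\]
In the regime of Theorem \ref{main}, $\lambda_k=(\pi+o(1))k/\rho^2$.
\end{theorem}

The criterion uses neither $k$, nor $\alpha$, nor any mixing coefficient. Its level holds on all of $\M$, and its resolution adapts to the number of active nodes of the source.

\section{Final discussion}\label{secfinal}

\citet{GGGGL} wanted a selection free of arbitrary constants, in order to compare two languages. Our results show that this purpose itself fixes the scale of the selection. Once the level of the comparison is chosen, the best resolution is asymptotically $\pi k/\rho^2$, and reaching it requires leaving the set of champion trees. This does not say that their linguistic conclusion is wrong. We have not reanalyzed the corpora.

Other approaches to the comparison use the samples together. \citet{Busch} test the equality of the laws of two populations of trees, while \citet{GGG} and \citet{BO} fit the trees of several sources jointly. Our lower bounds do not apply to such procedures. They apply when each corpus receives its own tree, which can then be published with the seed and compared with the tree of a later corpus of the same size.

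The closest work on replicability is that of \citet{HIKLY}. They relate replicable mean estimation to tilings of small surface area, and determine the cost of testing many independent coins up to logarithmic factors. In view of their results, the order $k/\rho^2$ in Theorem \ref{gauss} is the expected one. To our knowledge, the exact constant is new even in that model, as are the results for context trees and the lower bound for champion trees.

Several ingredients are borrowed. Squared sine weights come from the spherical cubes of \citet{KORW}, and their connection with the Dirichlet eigenvalue of the cube was made explicit by \citet{AK}. Step (4) is a standard form of correlated sampling; see \citet{MJ}, \citet{Bav} and \citet{DMS}. Correlated sampling was used to obtain replicability by \citet{Bun}. Lemma \ref{lempsi} adapts an argument of \citet{Nee}. The two deep results we use, from \citet{MN} and \citet{HT}, are stated in Appendix \ref{app2}.

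The results have limits. The memory is bounded, and the sample size tends to infinity before $k$ and $1/\rho$ do. We give no bound on the sample size from which the guarantees hold. The lower order terms of the criterion were chosen to shorten the proof, and we report no simulations. Step (4), performed as written, takes time exponential in the number of nodes with $0<\theta_w<\pi/2$. Finally, we do not determine the limit of $\lambda^*/k$ at a fixed level $\rho$.

\appendix

\section{Mathematical proofs}\label{app1}

We start with the behavior of the empirical gains along an arbitrary sequence of sources.

\begin{lemma}\label{lemgain}
Fix $d$. Let $X_1^n$ be a sample of $\mu_n\in\M$, and let $g_n$ be the gain function of $\mu_n$.
\begin{enumerate}
\item[(1)] For every node, $R_w=\sqrt{2ng_n(w)}+O_P(1)$.
\item[(2)] Let $W_0$ be a set of nodes such that, for each $w\in W_0$, $ng_n(w)$ has a finite limit and $g_n(u)\to0$ for all nodes $u\succeq w$. Then, along a subsequence, $(R_w)_{w\in W_0}$ converges in law to $(|m_w+\xi_w|)_{w\in W_0}$. Here the $\xi_w$ are independent standard Gaussian vectors of dimension at most $(|A|-1)^2$, and the $m_w$ are deterministic with $|m_w|^2=\lim 2ng_n(w)$. The dimension equals $(|A|-1)^2$ if all transition probabilities are positive.
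\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to argue along subsequences. We may assume that the laws of $d+1$ consecutive symbols have a common support $\Sigma$, and that the transition probabilities converge. The limit chain $\mu$ is irreducible with the same support. Let $\hat\mu$ be the empirical law of the strings of length $d+1$.

The Poisson equation writes each centered count as a martingale with bounded increments plus a bounded term. Its solution depends continuously on an irreducible transition matrix. By the martingale central limit theorem, $\sqrt n(\hat\mu-\mu_n)$ therefore has the same Gaussian limit as $\sqrt n(\hat\mu-\mu)$ has under $\mu$.

We have $g_n(w)=\Gamma_w(\mu_n)$ and $G(w)=(n-d)\Gamma_w(\hat\mu)$ for a smooth nonnegative function $\Gamma_w$ on $(0,\infty)^\Sigma$. The square root of such a function is locally Lipschitz. This proves (1).

For (2), nodes with $\mu(w)=0$ have $R_w=0$ and may be ignored. If $w\in W_0$, all nodes $u\succeq w$ have zero gain under $\mu$. So under $\mu$ the next symbol has law $p(\cdot|w)$ after every past ending with $w$. For the pairs $(b,a)$ with $\mu(bw)p(a|w)>0$, put
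\[
m_{n,w}(b,a)=\sqrt{\frac{n\mu(bw)}{p(a|w)}}\,\bigl(p_n(a|bw)-p_n(a|w)\bigr),
\]
and define $\hat m_{n,w}$ in the same way, with $\hat p$ in place of $p_n$. By Pinsker's inequality $m_{n,w}$ is bounded, so we may assume $m_{n,w}\to m_w$. A second order expansion of the Kullback--Leibler divergence gives
\[
2ng_n(w)\to|m_w|^2,\qquad 2G(w)=|\hat m_{n,w}|^2+o_P(1).
\]
By the delta method, the vectors $\hat m_{n,w}-m_{n,w}$ have the same joint limit as under $\mu$. Under $\mu$ their coordinates are, up to $o_P(1)$, the martingales
\[
\frac1{\sqrt n}\sum_{t}\phi_{w,b}(X_{t-d}^{t-1})\,\frac{\one\{X_t=a\}-p(a|w)}{\sqrt{p(a|w)}},
\qquad
\phi_{w,b}=\sqrt{\mu(bw)}\Bigl(\frac{\one_{bw}}{\mu(bw)}-\frac{\one_w}{\mu(w)}\Bigr),
\]
where $\one_v$ indicates that the past ends with $v$. For a single node the limiting covariance is
\[
\Bigl(\one\{b=b'\}-\frac{\sqrt{\mu(bw)\mu(b'w)}}{\mu(w)}\Bigr)
\Bigl(\one\{a=a'\}-\sqrt{p(a|w)p(a'|w)}\Bigr).
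\]
This is an orthogonal projection of the stated rank, and $m_w$ lies in its range.

Different nodes are uncorrelated. Indeed, if $w$ and $w'$ are not comparable, the functions $\phi$ have disjoint supports. If $w$ is a proper suffix of $w'$, then on the pasts ending with $w'$ both $\phi_{w,b}$ and the law of the next symbol are constant, while $\phi_{w',b'}$ has mean zero.
\end{proof}

The second lemma measures the stability of step (4).

\begin{lemma}\label{lemcouple}
For any finite set $W$ and any $\theta,\theta'\in[0,\pi/2]^W$,
\[
\PP\bigl(S(\theta)\ne S(\theta')\bigr)\le\frac2{\sqrt\pi}\|\theta-\theta'\|_2+\|\theta-\theta'\|_4 .
\]
\end{lemma}

\begin{proof}
The left side satisfies the triangle inequality. It is also continuous, because the maximizer in step (4) is almost surely unique. So it suffices to bound its rate of growth at an interior point $\theta$ in a direction $\Delta$, and to integrate along a segment.

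Let $Q=Q_\theta$ and $Q'=Q_{\theta+s\Delta}$. Conditioning on $\mathcal E_S$ shows that both runs return $S$ with probability
\[
\Bigl(\sum_{T\subseteq W}\max\Bigl\{\frac{Q(T)}{Q(S)},\frac{Q'(T)}{Q'(S)}\Bigr\}\Bigr)^{-1}.
\]
Let $\sigma(S)$ be the derivative of $\log Q_{\theta+s\Delta}(S)$ at $s=0$. Expanding and summing over $S$, the probability of disagreement is $\frac s2\E|V|+O(s^2)$ as $s\downarrow0$, locally uniformly in $\theta$. Here $V=\sigma(S)-\sigma(T)$, with $S$ and $T$ independent of law $Q$.

A coin with success probability $\sin^2\theta$ has Fisher information $4$. Hence $V$ is a sum of independent variables of variances $8\Delta_w^2$. Each is a difference of two independent copies, so its characteristic function is nonnegative, and is therefore at least $(1-4\Delta_w^2t^2)_+$. Since $0\le e^{-x}-(1-x)_+\le x^2/2$ for $x\ge0$, the characteristic function of $V$ satisfies
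\[
\varphi_V(t)\ge e^{-4\|\Delta\|_2^2t^2}-\min\{1,8\|\Delta\|_4^4t^4\}.
\]
Consequently
\[
\E|V|=\frac2\pi\int_0^\infty\frac{1-\varphi_V(t)}{t^2}\,dt
\le\frac4{\sqrt\pi}\|\Delta\|_2+\frac{8^{5/4}}{3\pi}\|\Delta\|_4 ,
\]
and $8^{5/4}/(3\pi)<2$.
\end{proof}

\subsection*{Proof of Theorem \ref{ssc}}

Take any sequence $\mu_n\in\M_k$. It suffices to show that every subsequence has a further subsequence along which both failure probabilities have upper limit strictly below $\rho$. We may thus assume that the sets $\{g_n>0\}$ and $\{g_n\ge\lambda_k/n\}$ do not depend on $n$, that $ng_n(w)$ converges in $[0,\infty]$ for every node, and that
\[
\frac{\log(1+ng_n(w))}{\log n}\to e_w\in[0,1].
\]
We may also assume that the convergence in Lemma \ref{lemgain}(2) holds for the set of all nodes satisfying its hypotheses.

Condition on a value of $U$ different from all the $e_w$. By Lemma \ref{lemgain}(1), with probability tending to one both samples give $\tau_0=\langle\{w:e_w>U\}\rangle$, and hence the same deterministic set $W$. If $w\in W$, then $g_n(u)\to0$ for all nodes $u\succeq w$. So either Lemma \ref{lemgain}(2) applies to $w$, or $R_w\to\infty$ in probability; in the latter case we set $|m_w|=R_w=\infty$ and $\xi_w=0$ in the limit.

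The angles are continuous functions of $(R_w)\in[0,\infty]^W$. The probability that $S(\theta)$ contains an inactive node or misses a node of $W$ with gain at least $\lambda_k/n$ is continuous in $\theta$, and so is the bound of Lemma \ref{lemcouple}. We may therefore compute in the limit model $R_w=|m_w+\xi_w|$, and integrate over $U$ afterwards. Primes refer to the second sample.

Let $\Omega$ be the event that all the $|\xi_w|$ and $|\xi'_w|$ are at most $\beta$. Since $\E|\xi_w|\le|A|$, Gaussian concentration gives
\[
\PP(\Omega^c)\le2|A|^de^{-(\beta-|A|)^2/2}\le\eta\rho/3 .
\]

On $\Omega$, an inactive node has $R_w\le\beta$. It has $\theta_w=0$ and does not contribute to $\hat k$. Thus $\hat k\le k$ and $h\le\kappa(\sqrt k+1/\eta)$. A node with $|m_w|\ge\sqrt{2\lambda_k}$ then has $R_w\ge4\beta+h$, so that $\theta_w=\pi/2$. This proves (\ref{acc}), with limiting failure probability at most $\eta\rho/3$.

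For (\ref{rep}), let $J=\{w\in W:|m_w|>3\beta\}$ and $j=|J|$. On $\Omega$ we have $\theta_w=\theta'_w=0$ outside $J$, and $R_w,R'_w\ge2\beta$ on $J$. Hence $h,h'\ge h_*:=\kappa(\sqrt j+1/\eta)$. On $\{h\ge h_*\}$, the function $[(R-4\beta)/h]$ is $1/h_*$-Lipschitz in each variable. So on $\Omega$, for $w\in J$,
\[
|\theta_w-\theta'_w|\le\frac{\pi}{2h_*}\bigl(|R_w-R'_w|+|h-h'|\bigr),
\]
where $R_w-R'_w$ is read as $0$ if $|m_w|=\infty$.

If $F$ and $F'$ are independent copies of a $1$-Lipschitz function of a standard Gaussian vector, then $\E(F-F')^2\le2$ by the Poincar\'e inequality. Also $\PP(|F-F'|>x)\le2e^{-x^2/4}$, which gives $\E(F-F')^4\le64$. As functions of $(\xi_w)$, each finite $R_w$ is $1$-Lipschitz, and $h$ has Lipschitz constant at most $\kappa/\beta\le\eta$. By Lemma \ref{lemcouple} and the inequalities of Jensen and Minkowski, the probability of disagreement on $\Omega$ is at most
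\[
\frac{\pi(1+\eta)}{2h_*}\Bigl(\frac2{\sqrt\pi}\sqrt{2j}+(64j)^{1/4}\Bigr)
=\frac{\sqrt{2\pi}(1+\eta)}{h_*}\bigl(\sqrt j+\sqrt\pi\,j^{1/4}\bigr)
\le\frac{\rho}{1+\eta}.
\]
The last step uses $\sqrt\pi j^{1/4}\le\eta\sqrt j+1/\eta$. As $\rho/(1+\eta)+\eta\rho/3<\rho$ for every $\eta\in(0,1]$, this proves (\ref{rep}).

Finally, in the regime of Theorem \ref{main} we have $d\to\infty$, so $\eta\to0$ and $\kappa\rho\to\sqrt{2\pi}$. Since $d\le k$, we also have $1/\eta=o(\sqrt k)$ and $\beta=o(\sqrt k/\rho)$. Therefore $\lambda_k\sim\pi k/\rho^2$. \qed

\subsection*{A family of sources with weak branchings}

All the lower bounds for trees use the following family. Fix $\lambda>0$, distinct nodes $w_1,\dots,w_k$ of length $d-1$, and a function $e:A\to\R$ with mean $0$ and variance $1$ under the uniform law. For $x\in[0,1]^k$ put
\[
p_x(a|bw_i)=\frac{1+\eps_nx_i\,e(a)e(b)}{|A|},
\]
and let the next symbol be uniform after all other strings of length $d$.

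Summing over $b$ shows that the stationary law of $d$ consecutive symbols is uniform. So only the $w_i$ can be active. The gain of $w_i$ depends on $\eps_nx_i$ alone, and is equivalent to $\frac12|A|^{1-d}(\eps_nx_i)^2$ as $\eps_n\to0$. Choose $\eps_n$ so that it equals $\lambda/n$ when $x_i=1$. For large $n$ all these sources belong to $\M_k$. On the event in (\ref{acc}), the selected tree splits $w_i$ if $x_i=1$, and does not split it if $x_i=0$.

The Kullback--Leibler divergence between the laws of the sample at $x$ and at $x'$ is $O(|x-x'|^2)$, uniformly in large $n$. By Taylor's formula and the martingale central limit theorem, the log-likelihood ratio of $x'$ to $x$ converges under $x$ to $N(-v/2,v)$, where $v=2\lambda|x-x'|^2$.

Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Call a $[0,1]$-valued function $p$ \emph{$M$-smooth} if
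\[
p(x')\le\Phi\bigl(\Phi^{-1}(p(x))+M|x-x'|\bigr)\qquad\text{for all }x,x'.
\]
Such a function is $M/\sqrt{2\pi}$-Lipschitz, and $|\nabla p|\le M I(p)$ almost everywhere. By the Neyman--Pearson lemma, the power function of any test based on an observation $N(Mx,I_k)$ is $M$-smooth. In our family, power functions are equi-Lipschitz by Pinsker's inequality. The Arzel\`a--Ascoli theorem, the limit of the likelihood ratio and the Neyman--Pearson lemma then give the following fact.

\medskip
\noindent(S) \emph{The power functions of any sequence of randomized tests converge uniformly on $[0,1]^k$, along a subsequence, to a $\sqrt{2\lambda}$-smooth function.}
\medskip

The next lemma converts a probability of disagreement into a surface area.

\begin{lemma}\label{lempsi}
Let $(p_y)$ be finitely many $M$-smooth functions with sum $1$, on a Euclidean space or a flat torus. Put $D=1-\sum_yp_y^2$. Let $E_y$ be the set where $p_y$ is the largest, ties being broken in a fixed order. There are Lipschitz functions $f_y$ with values in $[0,1]$ such that, almost everywhere,
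\[
\sum_y|\nabla f_y|\le\sqrt\pi MD,\qquad
\sum_y|p_y-\one_{E_y}|\le2D,\qquad
\sum_y|f_y-\one_{E_y}|\le6D .
\]
\end{lemma}

\begin{proof}
Let $\psi(p)=\sqrt\pi\int_0^p v(1-v)I(v)^{-1}dv$ and $f_y=\psi(p_y)$. Then $|\nabla f_y|\le\sqrt\pi Mp_y(1-p_y)$, which gives the first bound. The second sum equals $2(1-\max_yp_y)\le2D$. For the third, note that $\psi(0)=0$ and $\psi(1)=\sqrt\pi\int_\R\Phi(1-\Phi)=1$. Moreover $I(v)\ge\sqrt{2/\pi}\min\{v,1-v\}$ by concavity, so $0\le\psi'\le3$.
\end{proof}

The geometric core of the lower bound is the following proposition, proved in Appendix \ref{app2}. On a torus, integrals and volumes $|\cdot|$ refer to the uniform probability measure.

\begin{proposition}\label{propgeo}
Fix $L>\nu>0$, and consider a sequence of dimensions $k\to\infty$. For each of them let $(E_y)$ be a finite measurable partition of $\TT=(\R/L\Z)^k$, let $f_y$ be Lipschitz functions on $\TT$, and let $o_y\in\TT$. Put
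\[
B_y=\{u\in\TT:\operatorname{dist}(u_i,o_{y,i})>\nu/2\text{ for all }i\}.
\]
If $\sum_y|E_y\setminus B_y|\to0$ and $\sum_y\int|f_y-\one_{E_y}|\to0$, then
\[
\liminf\frac1{\sqrt k}\sum_y\int|\nabla f_y|\ \ge\ \frac{2\sqrt2\,\pi}{L}.
\]
\end{proposition}

\subsection*{Proof of Theorem \ref{main}}

The upper bound is Theorem \ref{ssc}. For the lower bound, take a selector with level $\rho$ and resolution $\lambda$, and apply it to the family above. Let $y\in\{0,1\}^k$ record which of the $w_i$ it splits.

Fix $\nu>0$ and put $L=2+2\nu$. Let $T:\R/L\Z\to[0,1]$ equal $0$ on an arc of length $\nu$, rise with slope $1$, equal $1$ on an arc of length $\nu$, and fall with slope $-1$. For $u\in\TT$ we use the source with $x_i=T(u_i)$. The map $u\mapsto x$ is $1$-Lipschitz, so composing with it preserves $M$-smoothness. The output $y$ violates the inclusions in (\ref{acc}) unless $u$ belongs to
\[
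B_y=\{u:T(u_i)\neq1-y_i\text{ for all }i\},
\]
and this set has the form required in Proposition \ref{propgeo}.

For a given $n$ and a given value of the seed, let $p_y(u)$ be the probability of the output $y$. The two runs are then independent, so they disagree with probability at least $D=1-\sum_yp_y^2$. Average (\ref{rep}) and (\ref{acc}) over $u$. For each large $n$ there is a value of the seed such that
\begin{equation}\label{seed}
\int D+\sqrt\rho\,\sum_y\int_{B_y^c}p_y\ \le\ \rho(1+\sqrt\rho).
\end{equation}
Let $n\to\infty$. By (S), we obtain $\sqrt{2\lambda}$-smooth functions $p_y$ on $\TT$, with sum $1$, that still satisfy (\ref{seed}). The sets $E_y$ and functions $f_y$ of Lemma \ref{lempsi} satisfy
\[
\sum_y|E_y\setminus B_y|\le2\sqrt\rho+4\rho,\qquad
\sum_y\int|f_y-\one_{E_y}|\le12\rho,
\]
and
\[
\sum_y\int|\nabla f_y|\le\sqrt{2\pi\lambda}\,\rho(1+\sqrt\rho).
\]

Now let $k\to\infty$ and $\rho\to0$, with $\lambda$ any resolution attainable for these parameters. Proposition \ref{propgeo} gives
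\[
\liminf\ \rho\sqrt{\frac{2\pi\lambda}{k}}\ \ge\ \frac{\sqrt2\,\pi}{1+\nu}.
\]
Since $\nu$ is arbitrary, $\liminf\lambda\rho^2/k\ge\pi$. \qed

\subsection*{Proof of Theorem \ref{champ}}

To prove (1), use the family above with a single node $w_1$. The probability of splitting $w_1$ is continuous in $x_1$. By (\ref{acc}) it is below $1/2$ at $x_1=0$ and above $1/2$ at $x_1=1$. Where it equals $1/2$, two independent runs disagree with probability at least $1/2$, contradicting (\ref{rep}).

To prove (2), let $m=\lfloor k/9\rfloor$. Call two nodes of length $d-1$ \emph{siblings} if they differ only in their oldest symbol. There are at least $|A|^{d-1}/3\ge2m+1$ disjoint pairs of siblings. Take $2m+1$ of them; they contain at most $k$ nodes. In each pair give one node the parameter $1$, and call the other a \emph{test node}. The test nodes consist of $m+1$ \emph{markers}, with fixed parameters $j/m$ for $0\le j\le m$, and of $m$ \emph{probes}, with parameters $x_j\in[(j-1)/m,j/m]$ for $1\le j\le m$. Integrals and volumes below refer to the uniform probability on this box of probe parameters.

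Call a tree \emph{proper} if it splits the siblings of all the test nodes, splits marker $m$, and does not split marker $0$. A tree satisfying the inclusions in (\ref{acc}) is proper. As before, fix a suitable seed for each $n$ and use (S). The limiting probabilities $p_\tau(x)$ of the outputs $\tau$ are $\sqrt{\lambda/\pi}$-Lipschitz and satisfy
\[
\int D+\sum_{\tau\text{ not proper}}\int p_\tau\le2\rho,\qquad D=\sum_\tau p_\tau(1-p_\tau).
\]
At a point where no proper tree has $p_\tau\ge3/4$, either $D\ge1/4$ or a tree that is not proper has probability at least $3/4$. Hence
\begin{equation}\label{half}
\sum_{\tau\text{ proper}}|\{p_\tau\ge3/4\}|\ge1-8\rho\ge\tfrac12 .
\end{equation}

Fix a proper tree $\tau$. It splits the parents of all the test nodes. So exchanging a split test node $w$ for an unsplit one $w'$ gives a tree of the same size. It follows that $\tau$ can be a champion only if $G(w)\ge G(w')$. If $w$ and $w'$ have the same parameter, Lemma \ref{lemgain}(2) shows that $G(w)$ and $G(w')$ are asymptotically independent with the same continuous law. In that case $p_\tau\le1/2$.

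Choose $j$ such that $\tau$ splits marker $j$ but not marker $j-1$. If $\tau$ splits probe $j$, then $p_\tau\le1/2$ on the face $x_j=(j-1)/m$. Otherwise $p_\tau\le1/2$ on the face $x_j=j/m$. Consider a segment crossing the box in direction $j$; it has length $1/m$. If it meets $\{p_\tau\ge3/4\}$, it contains an interval of length at least $\frac14\sqrt{\pi/\lambda}$ on which $1/2\le p_\tau\le3/4$. Therefore
\[
\int p_\tau(1-p_\tau)\ge\frac3{16}\cdot\frac m4\sqrt{\frac\pi\lambda}\;|\{p_\tau\ge3/4\}| .
\]
Summing over proper trees and using (\ref{half}) gives $2\rho\ge\frac{3m}{128}\sqrt{\pi/\lambda}$. Since $m\ge k/18$, the claim follows. \qed

\subsection*{Proof of Theorem \ref{gauss}}

For the upper bound, run steps (2)--(4) with $W=\{1,\dots,k\}$, $R_i=|Z_i|$ and $\eta=k^{-1/3}$, and return $S(\theta)$. In the definition of $\beta$, replace $|A|$ by $1$ and $|A|^d$ by $k$. The computation in the limit model in the proof of Theorem \ref{ssc} applies unchanged.

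For the lower bound, take $m=\sqrt{2\lambda}\,x$ with $x\in[0,1]^k$. For each seed the output probabilities are $\sqrt{2\lambda}$-smooth in $x$. The proof of Theorem \ref{main} then applies, with no limit in $n$. \qed

\section{Partitions with many cells}\label{app2}

Let $\gamma$ be the standard Gaussian measure and $\Per$ the Gaussian perimeter. For $r\in(0,1)$, the \emph{noise sensitivity} of a partition is the probability that two standard Gaussian vectors with correlation $r$ fall in different cells. Fix $q\ge3$ and a probability vector $(v_1,\dots,v_q)$ with positive entries. We use two published theorems.

\medskip
\noindent\textit{Multi-bubble theorem} \citep{MN}. Among the partitions of $\R^{q-1}$ with $\gamma(E_j)=v_j$, the sum $\sum_j\Per(E_j)$ is minimized by the Voronoi cells of $q$ equidistant points, placed so as to give these measures.

\medskip
\noindent\textit{Dimension reduction} \citep{HT}. For each $r\in(0,1)$, the minimal noise sensitivity of a partition of $\R^k$ with $\gamma(E_j)=v_j$ is the same for all $k\ge q-1$.

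\medskip
Let $\zeta_1,\dots,\zeta_q$ be independent standard normal variables, and put $M_q=\E\max_j\zeta_j$, so that $M_q\sim\sqrt{2\log q}$. For $a\in(0,1)$, the multi-bubble theorem implies that partitions of $\R^{q-1}$ satisfy
\begin{equation}\label{bubble}
\min_j\gamma(E_j)\ge a/q\quad\Longrightarrow\quad\sum_j\Per(E_j)\ge\sqrt2\,aM_q .
\end{equation}

To see this, add one dimension. The minimizing cells become the sets $\{J=j\}$, where $J$ maximizes $\zeta_j+b_j$ for suitable constants $b_j$. The inner normal to the $j$th cell has $j$th coordinate $1/\sqrt2$ on every face. By the divergence theorem, the sum of the perimeters is $\sqrt2\,\E\zeta_J$. If $J'$ is any random index with the same law as $J$, then $\zeta_{J'}+b_{J'}\le\zeta_J+b_J$, and so $\E\zeta_{J'}\le\E\zeta_J$. With probability $a$ let $J'$ be the index of the largest $\zeta_j$. Otherwise draw it independently, with weights $(v_j-a/q)/(1-a)$. Then $\E\zeta_{J'}=aM_q$, which proves (\ref{bubble}).

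We need (\ref{bubble}) for functions that are only close to a partition, with an error that does not depend on the dimension. This uniformity is what allows $k$ and $\rho$ to vary at any relative speed.

\begin{lemma}\label{lemrobust}
Let $q\ge3$ and $0<a'<a<1$. There is $\eps_0>0$ with the following property, in every dimension. If $(E_j)_{j\le q}$ is a partition with $\gamma(E_j)\ge a/q$, and the $f_j$ are Lipschitz functions with $\sum_j\int|f_j-\one_{E_j}|\,d\gamma\le\eps_0$, then
\[
\sum_j\int|\nabla f_j|\,d\gamma\ge\sqrt2\,a'M_q .
\]
\end{lemma}

\begin{proof}
Put $K=\sqrt2a'M_q$. Suppose that there is a counterexample with $\eps_0=s^2$ for each $s$ in a sequence tending to $0$.

Let $\xi,\xi'$ be independent standard Gaussian vectors and $\xi_t=\xi\cos t+\xi'\sin t$. The derivative of $\xi_t$ is a standard Gaussian vector independent of $\xi_t$. Integrating over $t\in[0,s]$ gives the Maurey--Pisier bound
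\[
\E|f_j(\xi_s)-f_j(\xi)|\le s\sqrt{2/\pi}\int|\nabla f_j|\,d\gamma .
\]
The noise sensitivity of $(E_j)$ at $r=\cos s$ equals $\frac12\sum_j\E|\one_{E_j}(\xi_s)-\one_{E_j}(\xi)|$. It is therefore at most $sK/\sqrt{2\pi}+s^2$. By dimension reduction, after adding dummy coordinates if necessary, some partition $(E'_j)$ of $\R^{q-1}$ with the same measures has noise sensitivity at most $sK/\sqrt{2\pi}+2s^2$.

For $z\in\R^{q-1}$ let $p_j(z)=\PP(\sqrt r\,z+\sqrt{1-r}\,\zeta\in E'_j)$, with $\zeta$ standard Gaussian. These functions are $M$-smooth with $M=\sqrt{r/(1-r)}\sim\sqrt2/s$. The noise sensitivity of $(E'_j)$ is $\int D\,d\gamma$, where $D=1-\sum_jp_j^2$. Lemma \ref{lempsi} provides functions $\tilde f_j$ with values in $[0,1]$ such that
\[
\sum_j\int|\nabla\tilde f_j|\,d\gamma\le\sqrt\pi M\Bigl(\frac{sK}{\sqrt{2\pi}}+2s^2\Bigr)=K+o(1).
\]
In $L^1(\gamma)$ they are within $o(1)$ of the indicators of a partition, and within $o(1)$ of the $p_j$, whose integrals are at least $a/q$.

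The dimension is now fixed. By local compactness for functions of bounded variation, a subsequence of $(\tilde f_j)$ converges in $L^1(\gamma)$. The limit consists of the indicators of a partition with measures at least $a/q$. By lower semicontinuity of the total variation, its perimeters sum to at most $K$. This contradicts (\ref{bubble}).
\end{proof}

\subsection*{Proof of Proposition \ref{propgeo}}

Fix $\eps\in(0,1/4)$ and a large number $H$. Let $\Lambda=k\pi^2/L^2$ be the first Dirichlet eigenvalue of the Laplacian on a cube of side $L$, and put $t=H/(2\Lambda)$. The \emph{window} at $c\in\TT$ is the law of $c+\sqrt t\,\zeta$, with $\zeta$ standard Gaussian. Let $a_y(c)$ be the mass it gives to $E_y$. We first show that in most windows almost all the mass belongs to cells of very small mass.

Cutting $\TT$ along the hyperplanes $u_i=o_{y,i}$ gives an open cube of side $L$. Let $P^y_s$ be the semigroup of Brownian motion killed on leaving this cube, and put
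\[
a^0_y=P^y_t\one_{E_y\cap B_y}\le a_y .
\]
A Brownian motion started in $B_y$ is killed before time $t$ with probability at most $2ke^{-\nu^2/(8t)}$. This tends to $0$, because $t$ is of order $1/k$. By the symmetry of $P_t^y$,
\begin{equation}\label{leak}
\sum_y\int(a_y-a_y^0)\le\sum_y|E_y\setminus B_y|+2ke^{-\nu^2/(8t)}\longrightarrow0 .
\end{equation}

For $v_s=P^y_s\one_{E_y\cap B_y}$, integration by parts and the Poincar\'e inequality with Dirichlet boundary conditions give
\[
\frac{d}{ds}\int v_s^{1+\eps}=-\frac{2\eps}{1+\eps}\int\bigl|\nabla v_s^{(1+\eps)/2}\bigr|^2
\le-\frac{2\eps\Lambda}{1+\eps}\int v_s^{1+\eps}.
\]
Hence $\sum_y\int(a_y^0)^{1+\eps}\le e^{-\eps H/(1+\eps)}$. Set $\vartheta=e^{-(1-\eps)H}$. Then
\[
\sum_y\int a^0_y\,\one\{a^0_y>\vartheta\}\le\vartheta^{-\eps}e^{-\eps H/(1+\eps)}=e^{-\eps^3H/(1+\eps)} .
\]
If $a_y>2\vartheta$, then either $a_y^0\ge a_y/2>\vartheta$ or $a_y-a_y^0\ge a_y/2$. Together with (\ref{leak}), this yields
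\[
\sum_y\int a_y\,\one\{a_y>2\vartheta\}\le2e^{-\eps^3H/(1+\eps)}+o(1)\le\eps^2,
\]
provided that $H$, and then $k$, are large. So outside a set of centers $c$ of volume at most $\eps$, the cells with $a_y(c)\le2\vartheta$ have total mass at least $1-\eps$.

Let $q=\lfloor\eps/(2\vartheta)\rfloor$, which does not depend on $k$ and is at least $3$ for large $H$. At such a center, each of the small cells has mass at most $\eps/q$. Collect them one by one, closing a group as soon as its mass reaches $(1-2\eps)/q$. Each group has mass at most $(1-\eps)/q$, so $q$ groups can be formed. Add all the remaining cells to the first group.

Let $\eps_0$ be given by Lemma \ref{lemrobust} for this $q$, with $a=1-2\eps$ and $a'=1-3\eps$. The average of the windows is the uniform measure. By hypothesis and Markov's inequality, outside a further set of centers of volume $o(1)$, the function $\sum_y|f_y-\one_{E_y}|$ has mean at most $\eps_0$ in the window.

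At each remaining center, regard the cells and the $f_y$ as functions of $\zeta\in\R^k$. Apply Lemma \ref{lemrobust} to the unions of the cells, and the sums of the $f_y$, over the $q$ groups. By the triangle inequality,
\[
\sqrt t\,\sum_y\E\bigl|\nabla f_y(c+\sqrt t\,\zeta)\bigr|\ge\sqrt2\,(1-3\eps)M_q .
\]
Integrating over $c$ and using $t=HL^2/(2\pi^2k)$, we obtain
\[
\liminf\frac1{\sqrt k}\sum_y\int|\nabla f_y|\ge(1-\eps)(1-3\eps)\,\frac{2\pi}{L}\,\frac{M_q}{\sqrt H}.
\]
As $H\to\infty$, $M_q/\sqrt H\to\sqrt{2(1-\eps)}$. Letting $\eps\to0$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Alon and Klartag(2009)]{AK}
Alon, N. and Klartag, B. (2009). Economical toric spines via Cheeger's inequality. \emph{J. Topol. Anal.} \textbf{1} 101--111.

\bibitem[Bavarian et al.(2016)]{Bav}
Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R. L. and Sudan, M. (2016). The optimality of correlated sampling. arXiv:1612.01041.

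\bibitem[Belloni and Oliveira(2017)]{BO}
Belloni, A. and Oliveira, R. I. (2017). Approximate group context tree. \emph{Ann. Statist.} \textbf{45} 355--385.

\bibitem[B\"uhlmann(2000)]{Buh}
B\"uhlmann, P. (2000). Model selection for variable length Markov chains and tuning the context algorithm. \emph{Ann. Inst. Statist. Math.} \textbf{52} 287--315.

\bibitem[B\"uhlmann and Wyner(1999)]{BW}
B\"uhlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. \emph{Ann. Statist.} \textbf{27} 480--513.

\bibitem[Bun et al.(2023)]{Bun}
Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{Proc. 55th ACM Symposium on Theory of Computing} 520--527.

\bibitem[Busch et al.(2009)]{Busch}
Busch, J. R., Ferrari, P. A., Flesia, A. G., Fraiman, R., Grynberg, S. P. and Leonardi, F. (2009). Testing statistical hypothesis on random trees and applications to the protein classification problem. \emph{Ann. Appl. Stat.} \textbf{3} 542--563.

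\bibitem[Csisz\'ar and Talata(2006)]{CT}
Csisz\'ar, I. and Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. \emph{IEEE Trans. Inform. Theory} \textbf{52} 1007--1016.

\bibitem[Daliri, Musco and Suresh(2024)]{DMS}
Daliri, M., Musco, C. and Suresh, A. T. (2024). Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.

\bibitem[Galves et al.(2012)]{GGGGL}
Galves, A., Galves, C., Garc\'{\i}a, J. E., Garcia, N. L. and Leonardi, F. (2012). Context tree selection and linguistic rhythm retrieval from written texts. \emph{Ann. Appl. Stat.} \textbf{6} 186--209.

\bibitem[Galves, Garivier and Gassiat(2013)]{GGG}
Galves, A., Garivier, A. and Gassiat, E. (2013). Joint estimation of intersecting context tree models. \emph{Scand. J. Stat.} \textbf{40} 344--362.

\bibitem[Garivier and Leonardi(2011)]{GL}
Garivier, A. and Leonardi, F. (2011). Context tree selection: A unifying view. \emph{Stochastic Process. Appl.} \textbf{121} 2488--2506.

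\bibitem[Garivier and Lerasle(2011)]{GLer}
Garivier, A. and Lerasle, M. (2011). Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191.

\bibitem[Heilman and Tarter(2021)]{HT}
Heilman, S. and Tarter, A. (2021). Three candidate plurality is stablest for small correlations. \emph{Forum Math. Sigma} \textbf{9} e65.

\bibitem[Hopkins et al.(2024)]{HIKLY}
Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. and Ye, C. (2024). Replicability in high dimensional statistics. In \emph{Proc. 65th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Impagliazzo et al.(2022)]{ILPS}
Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. In \emph{Proc. 54th ACM Symposium on Theory of Computing}.

\bibitem[Kindler et al.(2008)]{KORW}
Kindler, G., O'Donnell, R., Rao, A. and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. In \emph{Proc. 49th IEEE Symposium on Foundations of Computer Science}.

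\bibitem[Milman and Neeman(2022)]{MN}
Milman, E. and Neeman, J. (2022). The Gaussian double-bubble and multi-bubble conjectures. \emph{Ann. of Math.} \textbf{195} 89--206.

\bibitem[Moulton and Jiang(2018)]{MJ}
Moulton, R. and Jiang, Y. (2018). Maximally consistent sampling and the Jaccard index of probability distributions. In \emph{Proc. IEEE International Conference on Data Mining}.

\bibitem[Neeman(2014)]{Nee}
Neeman, J. (2014). Testing surface area with arbitrary accuracy. In \emph{Proc. 46th ACM Symposium on Theory of Computing}.

\bibitem[Rissanen(1983)]{Ris}
Rissanen, J. (1983). A universal data compression system. \emph{IEEE Trans. Inform. Theory} \textbf{29} 656--664.

\end{thebibliography}

\end{document}
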